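# Acceleration on Injective Tensor Trains from a Constant Error per Site: the Retraction Matters

Claude

*Autonomous unpublished manuscript*

**Abstract.** The projective and orthographic retractions agree to first order, so gradient methods built on them have the same asymptotic rate. We show that on tensor trains of large order $d$ they lead to different complexities. We consider sums of local losses, such as the misfit of local marginals or the energy of a spin chain. The solution is assumed to be a uniformly injective, uniformly nondegenerate local minimizer with bounded ranks and mode sizes.

With the orthographic retraction and fixed parameters, Nesterov's accelerated Riemannian gradient method converges at the rate given by its spectral radius from every start whose error per site is below a constant. Neither this constant nor the prefactor depends on $d$, although such a start can have exponentially small overlap with the solution. Any method based on the projective retraction needs $\Omega(\sqrt d)$ steps from some of these starts, provided it stays in the same neighbourhood. At rank one the proviso is unnecessary, and the bound also covers TT-SVD.

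For energies, the analysis gives a rate independent of $d$ for one-site DMRG. For marginals with small noise per site, and for small local perturbations of a parent Hamiltonian with known ground state, the limit is the unique global minimizer at the given ranks. It is computed to accuracy $\varepsilon$ in $O(d\log(d/\varepsilon))$ arithmetic operations.

## 1 Introduction

The tensor train (TT), or matrix product state, stores a tensor of order $d$ in $O(d)$ numbers [2]. When $d$ is large, the data often concern only a few neighbouring modes, or *sites*, at a time. Let $J_k$ be the set of sites within distance $\ell$ of site $k$, and let $X_{(J_k)}$ be the unfolding whose rows are indexed by these sites. The $k$-th *marginal* of $X$ is $D_k(X)=X_{(J_k)}X_{(J_k)}^\top/\|X\|^2$. We study

$$
\min_{X\ne0} f(X):=\sum_{k=1}^d f_k(D_k(X))\quad\text{s.t.}\quad \operatorname{rank}_{\rm TT}(X)\le\mathbf r, \tag{1}
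$$

where each $f_k$ is a polynomial of degree at most two. There are two main instances.

- **Tensor Estimation (TE)** from measured marginals [3] has $f_k(D)=\frac12\|D-y_k\|^2$.
- **The Ground State problem (GS)** [4] has $f_k(D)=\langle h_k,D\rangle$, so that $f$ is the Rayleigh quotient of $H=\sum_kh_k$.

Riemannian methods take a step $\xi$ in the tangent space at $X$ and return to the manifold, commonly by rounding $X+\xi$ to rank $\mathbf r$ [5–7]. An alternative is the orthographic retraction [8, 9]. Li, Peng, Pan and Zhao [1] used its explicit inverse to build Nesterov's Accelerated Riemannian Gradient (NARG) method for matrices. They expressed the local rate as a spectral radius, found that both retractions give the same linearization, and proposed the extension to tensor trains.

For long trains, the difficulty is the region in which the linearization is valid. The guarantees in [10–12] require a start in a Frobenius ball whose radius is below the smallest singular value of the solution. The analysis of alternating schemes in [13] keeps $d$ fixed. But a small error $\epsilon$ at every site makes the overlap with the solution as small as $e^{-c\epsilon^2d}$ (Remark 2). A Frobenius ball therefore admits only errors of order $d^{-1/2}$ per site on average.

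Physicists routinely optimize very long and infinite chains by updating all cores [14, 15], and the landscape has been studied recently [16]. We know of no convergence theorem for these iterations that starts from a constant error per site and is uniform in $d$. Rigorous global algorithms are of a different kind. The algorithm of [17] handles all gapped chains in polynomial time with growing ranks. Dynamic programming [18, 19] solves GS at fixed rank in time polynomial in $d/\varepsilon$, with a degree that grows with the rank.

This paper makes three contributions. They assume bounded ranks and mode sizes, and uniform injectivity (Definition 1).

1. The spectral radius governs NARG with the orthographic retraction on a neighbourhood of constant radius *per site*, uniformly in $d$ (Theorem 1). For GS with a uniformly positive Hessian, one-site DMRG also converges there at a rate independent of $d$ (Theorem 2).
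2. For small noise per site in TE, and for small local perturbations of a parent Hamiltonian in GS, the limit is the unique global minimizer of (1) (Theorem 3).
3. Inside this neighbourhood, the projective retraction can force $\Omega(\sqrt d)$ steps, whatever directions and stepsizes are used (Theorem 4).

**Table 1.** Convergence guarantees on tensor trains. The first two rows concern other losses. Here $\varepsilon$ is the final error per site and $\kappa$ bounds the condition number of the Riemannian Hessian.

| Method | Start | Iterations |
|---|---|---|
| Alternating minimization [13] | Unquantified neighbourhood | Linear rate for fixed $d$ |
| Gradient descent with TT-SVD [10, 11] | Small Frobenius ball | Linear rate |
| Projective retraction, iterates staying nearby (Theorem 4) | Constant error per site | $\Omega(\sqrt d)$ |
| NARG (Corollary 1) | Constant error per site | $\sqrt{3\kappa+1}\,\log(C/\varepsilon)$ |
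| One-site DMRG (Theorem 2) | Constant error per site | $C\log(1/\varepsilon)$ sweeps |

### 1.1 Notation and Organization

Tensors are real, with mode sizes $2\le n_k\le n$. The ranks satisfy $r_0=r_d=1$ and $r_k\le r$. A core $G_k$ is a family of matrices $G_k(i)\in\mathbb R^{r_{k-1}\times r_k}$, $1\le i\le n_k$, and $[G]$ is the tensor with entries $G_1(i_1)\cdots G_d(i_d)$. Its $k$-th unfolding factors as $[G]^{\langle k\rangle}=G_{\le k}G_{>k}$. For an interval of sites $I=(a,b]$ and an index $w$ on $I$, we write $G_I(w)$ for the product of the corresponding matrices. A *change of gauge* replaces $(G_k,G_{k+1})$ by $(G_kB,B^{-1}G_{k+1})$.

The nonzero tensors $[G]$ form the set $\mathbb M_{\le\mathbf r}$. Those of rank exactly $\mathbf r$ form a manifold $\mathbb M_{\mathbf r}$. Its tangent space $\mathbb T_X$ at $X=[G]$ is spanned by the tensors obtained by replacing one core [5], and $\mathcal P_X$ is the orthogonal projection onto it.

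We write $\|\cdot\|$ for the Frobenius norm and $X\propto Y$ for equality up to a nonzero scalar. For $u=(u_1,\dots,u_d)$, put $\|u\|_\infty=\max_k\|u_k\|$ and $\|u\|_2^2=\sum_k\|u_k\|^2$. Errors are measured by

$$
\operatorname{dist}_p(X,Y)=\big\|(D_k(X)-D_k(Y))_k\big\|_p,\qquad p\in\{2,\infty\}.
$$

The coefficients of the $f_k$ are bounded by $\beta$. A *constant* depends only on $n,r,\ell,\beta$, on $\gamma$ from Definition 1, and on any parameters named in the statement. **It never depends on $d$.** The letters $C,c,\delta$ and $\theta<1$ denote positive constants that may change from line to line.

Sect. 2 constructs the retraction, and Sect. 3 treats NARG and DMRG. Sect. 4 concerns global optimality, and Sect. 5 gives the lower bound. Sect. 6 concludes. The proofs are in the Appendix.

## 2 Orthographic retraction on tensor trains

### 2.1 Closed form

Let $X=[G]\in\mathbb M_{\mathbf r}$. For a tensor $Z$, let $Z_k(i)$ be its slice $i_k=i$, with rows indexed by the sites before $k$ and columns by the sites after $k$. Define the sketches

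$$
K_k^G(Z)(i)=G_{\le k-1}^\top Z_k(i)\,G_{>k}^\top,\qquad S_k^G(Z)=G_{\le k}^\top Z^{\langle k\rangle}G_{>k}^\top .
$$

They satisfy $S_0=S_d=\langle X,Z\rangle$ and

$$
S_k=\sum_iG_k(i)^\top K_k(i),\qquad S_{k-1}=\sum_iK_k(i)G_k(i)^\top. \tag{2}
$$

**Lemma 1 (Closed form).** *If $S_1,\dots,S_{d-1}$ are invertible, exactly one $Y\in\mathbb M_{\le\mathbf r}$ satisfies $\mathcal P_XY=\mathcal P_XZ$. It lies in $\mathbb M_{\mathbf r}$ and has entries*

$$
K_1(i_1)S_1^{-1}K_2(i_2)\cdots S_{d-1}^{-1}K_d(i_d). \tag{3}
$$

The proof is in Appendix B. For $\xi\in\mathbb T_X$ and $Z=X+\xi$, this $Y$ is the orthographic retraction $\mathcal R^{\sf orth}_X(\xi)$. Its inverse is $\mathsf{inv}\mathcal R_X^{\sf orth}(Y)=\mathcal P_X(Y-X)$.

**Remark 1 (Related work).** Formula (3) is the cross formula of [20], in the two-sided sketching form of [21], with the interfaces of $X$ as test matrices. For $d=2$ it is the retraction of [1]. At rank one it sends a product of unit vectors $\bigotimes x_k$, with increments $u_k\perp x_k$, to $\bigotimes(x_k+u_k)$. All sites thus move at once, as in the core updates of [14, 15].

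### 2.2 The neighbourhood of an injective train

We use a quantitative form of the usual injectivity condition [22, 23].

**Definition 1.** A tensor is *$(\ell,\gamma)$-injective*, with $\ell\ge1$ and $0<\gamma\le1$, if it is a multiple of $[A]$, where $\sum_iA_k(i)A_k(i)^\top=I$ for all $k$ and

$$
\sum_w\langle M,A_I(w)\rangle^2\ge\gamma^2\|M\|^2
$$

for every matrix $M$ and every nonempty interval $I=(j,j+\ell]\cap(0,d]$, $j\in\mathbb Z$.

Rank-one tensors are $(\ell,1)$-injective. Repeating one injective core between suitable end cores gives examples of higher rank with $\gamma$ independent of $d$.

Let $X_\star=[A]$ be as in Definition 1, so that $\|X_\star\|=1$. Let $\mathbb H_k$ consist of the tensors obtained by replacing $A_k$ with a core $u_k$ such that $\sum_iu_k(i)A_k(i)^\top=0$. The standard gauge decomposition [5] is the orthogonal sum

$$
\mathbb T_{X_\star}=\mathbb RX_\star\oplus\mathbb H,\qquad \mathbb H=\mathbb H_1\oplus\dots\oplus\mathbb H_d .
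$$

For $z=(z_1,\dots,z_d)\in\mathbb H$, write $X(z)=\mathcal R^{\sf orth}_{X_\star}(z)$.

**Lemma 2 (Orthographic chart).** *There are constants $\delta_0\le\frac12$ and $\delta_1$ with the following properties. If $\|z\|_\infty\le\delta_0$, then $X(z)$ is defined and $(\ell,\gamma/2)$-injective, and for $p\in\{2,\infty\}$*

$$
c\|z\|_p\le\operatorname{dist}_p(X(z),X_\star)\le C\|z\|_p,\qquad
\tfrac12\|z\|_2^2\le\log\|X(z)\|^2\le\tfrac32\|z\|_2^2. \tag{4}
$$

*Every $X\in\mathbb M_{\le\mathbf r}$ with $\operatorname{dist}_\infty(X,X_\star)\le\delta_1$ is a multiple of such an $X(z)$.*

The proof is in Appendix B.

**Remark 2 (Spread errors).** The dimension of $\mathbb H_k$ is $r_{k-1}(n_kr_k-r_{k-1})$. It is positive for $k=1$ and cannot vanish at more than $\log_2r$ consecutive sites. Choose $\|z_k\|=\epsilon\le\delta_0$ wherever it is positive. Since $\langle X(z),X_\star\rangle=1$, (4) gives

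$$
\operatorname{dist}_\infty(X(z),X_\star)\le C\epsilon,\qquad
\operatorname{dist}_2(X(z),X_\star)\ge c\epsilon\sqrt d,\qquad
\cos\angle(X(z),X_\star)\le e^{-c\epsilon^2d}.
$$

## 3 Local convergence from a constant error per site

### 3.1 NARG Algorithm

The loss is invariant under scaling. We add one rescaling step to the algorithm of [1], because consecutive unit iterates may be almost orthogonal.

> **Algorithm 1** NARG on tensor trains
>
> **Input:** $X_0$ of unit norm, stepsize $\mu$, momentum $\eta$. Set $X_{-1}=X_0$.
>
> For $t=0,1,\dots$:
> 1. Set $\tilde X_{t-1}=X_{t-1}/\langle X_t,X_{t-1}\rangle$.
> 2. Set $Y_t=\mathcal R^{\sf orth}_{X_t}\big(-\eta\,\mathsf{inv}\mathcal R^{\sf orth}_{X_t}(\tilde X_{t-1})\big)$ and normalize.
> 3. Set $X_{t+1}=\mathcal R^{\sf orth}_{Y_t}\big(-\mu\operatorname{grad}f(Y_t)\big)$ and normalize.

An iteration costs $O(d)$ arithmetic operations. The sketches of a train are obtained from one left and one right sweep of contractions. The sketch $K_k^G(\nabla f)$ is the partial gradient of $f([G])$ in $G_k$, and reverse differentiation gives all of these in $O(d)$ operations.

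Let $X_\star$ be a unit critical point of $f$ on $\mathbb M_{\mathbf r}$. Its Riemannian Hessian annihilates $X_\star$, and we denote the restriction to $\mathbb H$ by $\mathcal H$. The iteration matrix has the same form as in [1]:

$$
T(\mu,\eta)=\begin{pmatrix}(1+\eta)(I-\mu\mathcal H)&-\eta(I-\mu\mathcal H)\\ I&0\end{pmatrix}.
$$

**Theorem 1 (Convergence of NARG).** *Let $X_\star$ be an $(\ell,\gamma)$-injective critical point. Then $\|\mathcal H\|_{2\to2}\le C$.*

*Suppose that $T(\mu,\eta)$ has spectral radius at most $\rho\in(0,1)$. There are constants $\delta,C$, depending also on $\mu,\eta,\rho$, such that for every unit $X_0\in\mathbb M_{\le\mathbf r}$ with $\operatorname{dist}_\infty(X_0,X_\star)\le\delta$, Algorithm 1 is well defined and*

$$
\operatorname{dist}_\infty(X_t,X_\star)+\frac{\sin\angle(X_t,X_\star)}{\sqrt d}\le C(1+t)^{3/2}\rho^t\operatorname{dist}_\infty(X_0,X_\star). \tag{5}
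$$

The proof is in Appendix C. Suppose the spectrum of $\mathcal H$ lies in $[\lambda_{\min},\lambda_{\max}]$ with $0<\lambda_{\min}<\lambda_{\max}$, and put $\kappa=\lambda_{\max}/\lambda_{\min}$. It is known [1, 24] that the parameters

$$
\mu_\flat=\frac4{\lambda_{\min}+3\lambda_{\max}},\qquad
\eta_\flat=\frac{1-\sqrt{\mu_\flat\lambda_{\min}}}{1+\sqrt{\mu_\flat\lambda_{\min}}} \tag{6}
$$

give spectral radius at most $\rho=1-2/\sqrt{3\kappa+1}$. Since $(1+t)^{3/2}\rho^{t/2}$ is bounded, we obtain the following.

**Corollary 1 (Accelerated complexity).** *In the setting of Theorem 1 with the parameters (6), $\operatorname{dist}_\infty(X_t,X_\star)\le\varepsilon$ for all $t\ge\sqrt{3\kappa+1}\,\log(C/\varepsilon)$. The constants depend also on $\lambda_{\min}$ and $\lambda_{\max}$.*

**Remark 3 (Gapped chains).** If $X_\star$ is the exact ground state of $H$, with spectral gap $\Delta$, then $\mathcal H\succeq2\Delta I$. Hence $\kappa\le C/\Delta$, even when the spectrum of $H$ has width of order $d$.

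### 3.2 One-site DMRG

In GS, a sweep of one-site DMRG visits $k=1,\dots,d$ and replaces $G_k$ by a minimizer of $f$ with the other cores fixed.

**Theorem 2 (Convergence of DMRG).** *In GS, let $X_\star$ be an $(\ell,\gamma)$-injective critical point with $\mathcal H\succeq\lambda_{\min}I\succ0$. There are constants $\delta,C$ and $\rho<1$, depending also on $\lambda_{\min}$, such that (5) holds for the result $X_t$ of $t$ sweeps, for every $X_0\in\mathbb M_{\le\mathbf r}$ with $\operatorname{dist}_\infty(X_0,X_\star)\le\delta$.*

The proof is in Appendix D.

## 4 Convergence to the global minimizer

We now verify the hypotheses of Sect. 3 for two families of problems. Let $X_\circ$ be $(\ell,\gamma)$-injective, and let $\Pi_k$ be the orthogonal projector onto the kernel of $D_k(X_\circ)$. Let $v_k$ be arbitrary symmetric matrices with $\|v_k\|\le\nu$.

- **TE:** the data are $y_k=D_k(X_\circ)+v_k$.
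- **GS:** the terms are $h_k=h_k^\circ+v_k$ with $\gamma\Pi_k\preceq h_k^\circ\preceq\Pi_k$. Thus $\sum_kh_k^\circ$ is a parent Hamiltonian of $X_\circ$ [22, 23].

**Theorem 3 (Global optimality).** *There are constants $\nu_0,\delta$ and $0<\lambda_{\min}<\lambda_{\max}$ such that the following hold in both cases when $\nu\le\nu_0$.*

1. *Problem (1) has a global minimizer $X_\star$, unique up to scaling. It is $(\ell,\gamma/2)$-injective, $\operatorname{dist}_\infty(X_\star,X_\circ)\le C\nu$, and the spectrum of $\mathcal H$ lies in $[\lambda_{\min},\lambda_{\max}]$.*
2. *Algorithm 1 with the parameters (6) satisfies (5) from every unit $X_0\in\mathbb M_{\le\mathbf r}$ with $\operatorname{dist}_\infty(X_0,X_\circ)\le\delta$. In GS, so does one-site DMRG, with its own constant $\rho<1$.*
3. *For $\varepsilon\in(0,\frac12)$, a train $X$ with $\sin\angle(X,X_\star)\le\varepsilon$ can be computed in $O(d\log(d/\varepsilon))$ arithmetic operations. In TE the input is $(y_k)$ and $\mathbf r$. In GS it is $(h_k)$ and the cores of $X_\circ$.*

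The proof is in Appendix E.

**Remark 4 (Related work).** The total perturbation can grow with $d$, so $X_\star$ may be almost orthogonal to $X_\circ$. In GS, $X_\star$ is the best variational state of rank $\mathbf r$ and need not be an eigenvector. The stability of the spectral gap under such perturbations is a separate question, treated in [25]. Direct reconstruction from marginals appears in [3, 26], whereas Theorem 3 concerns the least-squares estimator itself.

## 5 Lower bound for the projective retraction

The projective retraction $\mathcal R^{\sf proj}_X(\xi)$ is any best approximation of $X+\xi\ne0$ in $\mathbb M_{\le\mathbf r}$. Consider a sequence $X_0,\dots,X_t$ in which each $X_s$, $s\ge1$, is a multiple of $\mathcal R^{\sf proj}_{X_j}(\xi)$ for some $j<s$ and some $\xi\in\mathbb T_{X_j}$. The vectors $\xi$ are arbitrary, so momentum, conjugate gradient and Newton steps are all allowed.

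**Theorem 4 (Speed limit).**

1. *Let $X_\star$ be $(\ell,\gamma)$-injective. There is a constant $\delta$ such that, if $\operatorname{dist}_\infty(X_s,X_\star)\le\delta$ for all $s$, then*
$$\operatorname{dist}_2(X_t,X_0)\le Ct. \tag{7}$$
*If $\mathcal R^{\sf proj}$ is replaced by any rule whose output lies in $\mathbb M_{\le\mathbf r}$ and has cosine at least $\alpha>0$ with $X_j+\xi$, the bound is $Ct\sqrt{\log(2/\alpha)}$.*
2. *If all ranks equal one, (7) holds with no condition on the iterates. It then also holds with TT-SVD in place of $\mathcal R^{\sf proj}$.*

The proof is in Appendix F. Take the start of Remark 2 with a small constant $\epsilon$. A method covered by (7) needs $\Omega(\sqrt d)$ retractions to halve $\operatorname{dist}_2(X_0,X_\star)$. Algorithm 1 does so in a bounded number of iterations, because $\operatorname{dist}_2\le\sqrt d\operatorname{dist}_\infty$.

The bound in terms of $\alpha$ explains the difference. A retraction that makes this progress in a bounded number of steps, within the neighbourhood, must at some step return a tensor whose cosine with $X+\xi$ is exponentially small in $d$.

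## 6 Conclusion

For local losses near a uniformly injective, uniformly nondegenerate minimizer, NARG with the orthographic retraction follows its spectral radius from a constant error per site. The projective retraction has the same linearization but can need $\Omega(\sqrt d)$ steps inside the same neighbourhood. For small local perturbations of exactly solvable problems, the limit is the global minimizer and is found in nearly linear time.

We have not tracked the dependence of the constants on $r$ and $\gamma$. Growing ranks, line search and adaptive restart remain open in this setting.

## Appendix A Auxiliary lemmas

### A.1 Quasi-local maps

All vectors here have $d$ blocks of bounded dimension. A block matrix is *localized* if $\|M_{kj}\|\le C\theta^{|k-j|}$. By the Schur test, localized matrices are bounded for $\|\cdot\|_2$ and $\|\cdot\|_\infty$. A product of two of them is localized.

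A map $F=(F_k)$ is *quasi-local* at a real point $u^0$ if, on a complex ball $\|u-u^0\|_\infty<\delta$:

- it is holomorphic and real at real points;
- it satisfies $\|F\|_\infty\le C$;
- its Jacobian is uniformly localized.

Such a map is Lipschitz in both norms, so a composition of boundedly many is quasi-local. The basic example has each $F_k$ given by a fixed rational formula in a few neighbouring blocks, with bounded coefficients, bounded base point and denominators bounded away from zero there. Inner products are extended to complex arguments bilinearly.

The localization of inverses used below goes back to [27, 28]. For its use in lattice systems see [29].

**Lemma 3.** *Let $F$ be quasi-local.*

1. *For $p\in\{2,\infty\}$, $\|DF(u)-DF(u^0)\|_{p\to p}\le C\|u-u^0\|_\infty$. In particular, the remainder of the linearization has $\|\cdot\|_\infty$ at most $C\|u-u^0\|_\infty^2$.*
2. *If the $F_k$ are scalar, then $\nabla\sum_kF_k$ is quasi-local.*
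3. *Suppose $F(u^0,v^0)=0$ and $\|\partial_vF(u^0,v^0)^{-1}\|_{2\to2}\le C$. Then $F(u,v)=0$ has a quasi-local solution $v(u)$ with $v(u^0)=v^0$.*

*Proof.* (1) Apply the Schwarz lemma to the bounded function $DF-DF(u^0)$ on the complex line through $u^0$ and $u$. Then integrate.

(2) The sums $\sum_k\partial_jF_k$ are bounded. On the ball of half the radius, Cauchy's estimate gives $\|\partial_l\partial_jF_k\|\le C\theta^{\max(|k-j|,|k-l|)}$. The sum over $k$ is at most $C\theta^{|j-l|/4}$.

(3) First let $M$ be localized with $\|M^{-1}\|_{2\to2}\le C$. Fix $j$ and put $\Omega=\operatorname{diag}_k(e^{\omega|k-j|})$. For small $\omega$, the Schur test gives $\|\Omega M\Omega^{-1}-M\|_{2\to2}\le C\omega$. For a small constant $\omega$, the matrix $\Omega M^{-1}\Omega^{-1}$ is therefore bounded. Its $(k,j)$ block shows that $M^{-1}$ is localized.

Now take $M=\partial_vF(u^0,v^0)$. By (1), the map $v\mapsto v-M^{-1}F(u,v)$ is $\frac12$-Lipschitz for $\|\cdot\|_\infty$ on a ball of constant radius. It preserves this ball when $\|u-u^0\|_\infty$ is below a smaller constant. Its fixed point is holomorphic in $u$ and real for real $u$. By (1), $\partial_vF$ keeps a bounded inverse for $\|\cdot\|_2$. Hence $Dv=-(\partial_vF)^{-1}\partial_uF$ is localized. ∎

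**Lemma 4.** *Let $F$ be quasi-local at $0$ with $F(0)=0$. Suppose that $T=DF(0)$ satisfies $\|T^t\|_{2\to2}\le C(1+t)\rho^t$ for a constant $\rho\in(0,1)$. Put $a_t=(1+t)^{3/2}\rho^t$. If $\|w_0\|_\infty\le\delta$, then $w_{t+1}=F(w_t)$ is defined for all $t$, and $\|w_t\|_\infty\le Ca_t\|w_0\|_\infty$.*

*Proof.* Choose constants $\omega>0$ and $M\ge1$ with $\max_k\sum_j\|T_{kj}\|e^{\omega|k-j|}\le M$. This weighted norm is submultiplicative. With $v=\omega^{-1}\log(M/\rho)$, we get

$$
\sum_{|j-k|>vt}\|(T^t)_{kj}\|\le M^te^{-\omega vt}=\rho^t .
$$

The part of a vector $w$ on the sites $|j-k|\le vt$ has Euclidean norm at most $\sqrt{2vt+1}\,\|w\|_\infty$. Hence $\|T^t\|_{\infty\to\infty}\le C_1a_t$ for a constant $C_1\ge1$.

Suppose $\|w_s\|_\infty\le2C_1a_s\|w_0\|_\infty$ for $s<t$. For small $\delta$ these points lie in the domain of $F$. By Lemma 3(1),

$$
w_t=T^tw_0+\sum_{s<t}T^{t-1-s}q_s,\qquad\|q_s\|_\infty\le C\|w_s\|_\infty^2 .
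$$

We have $a_{t-1-s}\le a_t\rho^{-1-s}$ and $\sum_s\rho^{-s}a_s^2<\infty$. Thus $\|w_t\|_\infty\le(C_1+C\delta)a_t\|w_0\|_\infty$, which closes the induction for small $\delta$. ∎

### A.2 Transfer operators

In A.2 and A.3, $X_\star=[A]$ is as in Definition 1. Put

$$
\mathcal E_I(S)=\sum_wA_I(w)^\top SA_I(w),\qquad\Lambda_k=A_{\le k}^\top A_{\le k}.
$$

The maps $\mathcal E_I$ preserve the trace, $\mathcal E_{(a,b]}(\Lambda_a)=\Lambda_b$, and $\operatorname{tr}\Lambda_k=1$. The next lemma is the standard mixing property of injective trains.

**Lemma 5.** *We have $\Lambda_k\succeq\gamma^2I$. For $a\le b$ and all matrices $S,Q$,*

$$
\|\mathcal E_{(a,b]}(S)-\operatorname{tr}(S)\Lambda_b\|\le C\theta^{b-a}\|S\|,\qquad
\|\mathcal E_{(a,b]}^*(Q)-\langle\Lambda_b,Q\rangle I\|\le C\theta^{b-a}\|Q\|.
$$

*Proof.* For an interval as in Definition 1, the matrix $\sum_w\operatorname{vec}A_I(w)\operatorname{vec}A_I(w)^\top-\gamma^2I$ is positive semidefinite. Factoring it gives matrices $B_s$ with

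$$
\mathcal E_I(S)=\gamma^2\operatorname{tr}(S)I+\sum_sB_s^\top SB_s,\qquad\sum_sB_sB_s^\top\preceq(1-\gamma^2)I .
$$

Taking $S=\Lambda_a$ and the interval $(a,k]$ with $a=\max(k-\ell,0)$ gives $\Lambda_k\succeq\gamma^2I$.

By Cauchy–Schwarz on rank-one matrices, the map $S\mapsto\sum_sB_s^\top SB_s$ multiplies the nuclear norm by at most $\|\sum_sB_sB_s^\top\|_{2\to2}$. So on traceless matrices every block of $\ell$ sites contracts the nuclear norm by $1-\gamma^2$, and no single site increases it. Apply this to $S-\operatorname{tr}(S)\Lambda_a$. The second estimate is the adjoint of the first. ∎

**Lemma 6.** *The following are quasi-local at $(G,G')=(A,A)$, or at $G=A$:*

1. *scalars $\tau_k(G,G')$ with $\tau_k(A,A)=1$ and $\langle[G],[G']\rangle=\prod_k\tau_k$;*
2. *the normalized sketches $\hat K_k(G,G')=K^G_k([G'])/\langle[G],[G']\rangle$, with $\hat K_k(A,A)=\Lambda_{k-1}A_k$;*
3. *the marginals $D_k([G])$ and the gradient $\nabla_Gf([G])$.*

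*Moreover, for real $G$ with $\|G-A\|_\infty\le\delta$, changes of gauge and scalings turn $G$ into cores $A'$ that satisfy Definition 1 with $\gamma/2$, and $\|A'-A\|_\infty\le C\|G-A\|_\infty$.*

*Proof.* With $L_0=R_d=1$, consider the recursions

$$
L_k=\frac1{\tau_k}\sum_iG_k(i)^\top L_{k-1}G_k'(i),\qquad
R_{k-1}=\frac1{\tau_k'}\sum_iG_k'(i)R_kG_k(i)^\top ,
$$

where the scalars are chosen so that $\operatorname{tr}L_k=1$ and $\langle\Lambda_{k-1},R_{k-1}\rangle=1$. At $(A,A)$ the solution is $L_k=\Lambda_k$, $R_k=I$ and $\tau_k=\tau_k'=1$.

View the first recursion as a quasi-local equation for $(L_k)$. At the base point, its Jacobian in $L$ is the identity minus the subdiagonal blocks $\mathcal E_{\{k\}}-\Lambda_k\operatorname{tr}$. The inverse is triangular, with blocks $\mathcal E_{(j,k]}-\Lambda_k\operatorname{tr}$ for $j<k$. It is bounded by Lemma 5. For the second recursion the corresponding blocks are the adjoints. By Lemma 3(3), $L$, $R$, $\tau$ and $\tau'$ are quasi-local.

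The recursions give $G_{\le k}^\top G'_{\le k}=\tau_1\cdots\tau_kL_k$ and $G'_{>k}G_{>k}^\top\propto R_k$. This proves (1). It also gives

$$
\hat K_k=\frac{L_{k-1}G_k'R_k}{\langle G_k,L_{k-1}G_k'R_k\rangle},
$$

and, for $G'=G$ and $J_k=(a,b]$,

$$
D_k([G])_{w,w'}=\frac{\operatorname{tr}\big(G_{J_k}(w')^\top L_aG_{J_k}(w)R_b\big)}{\sum_{w''}\operatorname{tr}\big(G_{J_k}(w'')^\top L_aG_{J_k}(w'')R_b\big)}. \tag{8}
$$

Both denominators equal one at the base point. Together with Lemma 3(2), this proves (2) and (3).

For the last claim, take $G'=G$ and $A_k'=(\tau_k')^{-1/2}R_{k-1}^{-1/2}G_kR_k^{1/2}$. Then $\sum_iA'_k(i)A'_k(i)^\top=I$ and $\|A'-A\|_\infty\le C\|G-A\|_\infty$. The inequality in Definition 1 involves at most $\ell$ cores, so it persists with $\gamma/2$. ∎

### A.3 Recovering cores from marginals

Let $\Pi_k$ project onto the kernel of $D_k(X_\star)$. For $X\in\mathbb M_{\le\mathbf r}$, put $e_k=\langle\Pi_k,D_k(X)\rangle$ and $e_0=0$.

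**Lemma 7.** *Every $X\in\mathbb M_{\le\mathbf r}$ has the following properties.*

1. *$e_k\le C\|D_k(X)-D_k(X_\star)\|^2$.*
2. *$X\propto[G]$ for cores that satisfy $\|G_k-A_k\|^2\le C(e_{k-1}+e_k)$ at every site where $e_{k-1}+e_k\le c_0$. Here $c_0$ is a constant.*

*Proof.* Let $W_I$ be the matrix with rows $\operatorname{vec}A_I(w)^\top$, with $W_\emptyset=1$. Then $\|W_I\|\le\sqrt r$. Put $I_k^-=(k-\ell,k]\cap(0,d]$ and $I_k^+=(k,k+\ell]\cap(0,d]$, so that $J_k=I_{k-1}^-\cup\{k\}\cup I_k^+$.

For these intervals, $W_I^\dagger$ has operator norm at most $1/\gamma$. It replaces the sites of $I$ by two bond indices, and it turns the family $A_I(w)$ into the matrix units. Consequently

$$
(W^\dagger_{I_{k-1}^-}\otimes I\otimes W^\dagger_{I_k^+})\,W_{J_k}\operatorname{vec}M\cong\big(M\otimes A_k(i)\big)_i, \tag{9}
$$

where $\cong$ is a reordering of indices. In the same way, the two pseudoinverses for $I_k^-\cup I_k^+$ give $M\otimes I_{r_k}$. Since $\|A_k\|\ge1$, (9) shows that $\sigma_{\min}(W_{J_k})\ge\gamma^2$.

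(1) Let $J_k=(a,b]$. The matrix $D_k(X_\star)=W_{J_k}(\Lambda_a\otimes I)W_{J_k}^\top$ has rank $r_ar_b$, and its nonzero eigenvalues are at least $\gamma^6$. The rank of $D=D_k(X)$ is at most $r_ar_b$.

Split $D$ into blocks along the range and the kernel of $D_k(X_\star)$. If $\|D-D_k(X_\star)\|\le\gamma^6/2$, then $D_{11}\succeq\gamma^6I/2$, and the rank bound forces $D_{22}=D_{21}D_{11}^{-1}D_{12}$. Taking the trace proves the claim. Otherwise use $e_k\le1$.

(2) Write $X=[G]$ with $\|X\|=1$. Let $P_k$ be $G_{\le k}$ with $W^\dagger_{I_k^-}$ applied to the sites of $I_k^-$. Let $Q_k$ be $G_{>k}$ with $W_{I_k^+}^\dagger$ applied to the sites of $I_k^+$. In particular $P_0=Q_d=1$.

Suppose $e_k\le c_0$. The tensor $(I-\Pi_k)X$ is at distance $\sqrt{e_k}$ from $X$, and each of its fibres along $J_k$ has the form $W_{J_k}\operatorname{vec}M$. Its fibres along $I_k^-\cup I_k^+\subseteq J_k$ have the analogous form. Collecting the matrices $M$ over all fibres, (9) gives matrices $N_k,N_k'$ with

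$$
P_{k-1}G_k(i)Q_k=N_k\otimes A_k(i)+O(\sqrt{e_k}), \tag{10}
$$

$$
P_kQ_k=N_k'\otimes I_{r_k}+O(\sqrt{e_k})\qquad(k<d). \tag{11}
$$

The errors are in Frobenius norm. The bounds on $W$ and $W^\dagger$ show that $\|N_k\|$ and $\|N_k'\|$ lie between two constants.

The left side of (11) has rank at most $r_k$. By the Eckart–Young theorem, $N_k'=s_kp_kq_k^\top+O(\sqrt{e_k})$, with unit vectors $p_k,q_k$ and $c\le s_k\le C$. Hence

$$
(p_k^\top\otimes I)P_k\cdot Q_k(q_k\otimes I)=s_kI+O(\sqrt{e_k}),
$$

and both square factors are invertible when $c_0$ is small.

Change the gauge at bond $k$ so that $Q_k(q_k\otimes I)=I$. This leaves $P_j$ and $Q_j$ unchanged for $j\ne k$. Multiplying (11) by $q_k\otimes I$ on the right, and separately by $P_k^\dagger$ on the left, gives

$$
P_k=s_k\,p_k\otimes I+O(\sqrt{e_k}),\qquad Q_k=q_k^\top\otimes I+O(\sqrt{e_k}).
$$

Do this at every bond $1\le k<d$ with $e_k\le c_0$. For $P_0$ and $Q_d$ these formulas hold exactly, with $s_0=p_0=q_d=1$.

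Now let $\epsilon^2=e_{k-1}+e_k\le c_0$. The singular values of $P_{k-1}$ and $Q_k$ lie between two constants, so (10) gives $c\le\|G_k\|\le C$. Contracting (10) with $p_{k-1}$ and $q_k$ gives $G_k=t_kA_k+O(\epsilon)$ for a scalar $t_k$, and therefore $|t_k|\ge c$. Dividing each such core by $t_k$ only rescales $X$. ∎

## Appendix B Proofs for Sect. 2

### B.1 Proof of Lemma 1

The inner product of $Z$ with the tensor obtained by replacing $G_k$ by $u$ is $\langle u,K_k\rangle$. So $\mathcal P_XY=\mathcal P_XZ$ exactly when $Y$ and $Z$ have the same sketches $K_k$. By (2), they then have the same $S_k$.

For $Y=[G']$, put $\tilde L_k=G_{\le k}^\top G'_{\le k}$ and $\tilde R_k=G'_{>k}G_{>k}^\top$. The sketches of $Y$ are $\tilde L_{k-1}G'_k\tilde R_k$ and $\tilde L_k\tilde R_k$. If they equal $K_k$ and $S_k$, the square matrices $\tilde L_k,\tilde R_k$ are invertible and (3) telescopes to $Y$. This proves uniqueness.

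For existence, take $G_k'=K_kS_k^{-1}$ for $k<d$ and $G'_d=K_d$. Induction from the left and from the right, using (2), gives $\tilde L_k=I$ and $\tilde R_k=S_k$ for $1\le k<d$. So $[G']$ has the sketches $K_k$. Its ranks are exactly $\mathbf r$ because the $S_k$ are invertible. ∎

Formula (3) is smooth in $(G,Z)$. Differentiating $\mathcal P_X\mathcal R^{\sf orth}_X(\xi)=X+\xi$ at $\xi=0$ shows that $\mathcal R_X^{\sf orth}(\xi)=X+\xi+O(\|\xi\|^2)$ for each fixed $d$.

### B.2 Proof of Lemma 2

Define

$$
\mathsf N_k(G,K)=\Big(\sum_iK_k(i)G_k(i)^\top\Big)^{-1}K_k .
$$

By (2), the tensor (3) equals $S_0[\mathsf N(G,K)]$ whenever $S_0\ne0$. Since $\Lambda_{k-1}\succeq\gamma^2I$, the map $\mathsf N$ is quasi-local at $(A,\hat K(A,A))$, where its value is $A$.

Replacing $A_k$ by $u_k$ gives a tensor of squared norm

$$
\langle u_k,\Lambda_{k-1}u_k\rangle\in\big[\gamma^2\|u_k\|^2,\ \|u_k\|^2\big]. \tag{12}
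$$

Use orthonormal coordinates in each $\mathbb H_k$, and define

$$
\zeta(G)=\frac{\mathcal P_{X_\star}[G]}{\langle X_\star,[G]\rangle}-X_\star\in\mathbb H .
$$

By (12), $\zeta_k(G)$ is a bounded linear function of $\hat K_k(A,G)$. So $\zeta$ is quasi-local at $A$.

Conversely, let $z\in\mathbb H$ correspond to the cores $u=(u_k)$. The derivative of $[G']/\langle X_\star,[G']\rangle$ at $A$ in the direction $u$ is $z$. Hence

$$
K^A(X_\star+z)=\hat K(A,A)+\partial_{G'}\hat K(A,A)\,u,
$$

which is quasi-local in $z$. So $\mathsf G(z)=\mathsf N(A,K^A(X_\star+z))$ is quasi-local at $0$. Since $S_0=1$, we have $X(z)=[\mathsf G(z)]$ and $\zeta(\mathsf G(z))=z$. The uniqueness in Lemma 1 gives

$$
[G]\propto X(\zeta(G))\qquad\text{for }\|G-A\|_\infty\le\delta. \tag{13}
$$

Lemma 6 now gives the injectivity of $X(z)$ and the bound $\operatorname{dist}_p(X(z),X_\star)\le C\|z\|_p$.

If $\operatorname{dist}_\infty(X,X_\star)$ is below a small constant, Lemma 7 applies at every site. With its cores $G$ and $z=\zeta(G)$, we get $X\propto X(z)$ and

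$$
\|z\|_p\le C\|G-A\|_p\le C\|(\sqrt{e_k})_k\|_p\le C\operatorname{dist}_p(X,X_\star). \tag{14}
$$

Since $\zeta(G)$ depends only on the line through $[G]$, this proves the first part of (4) and the last assertion.

Finally, $\Phi(z)=\log\|X(z)\|^2=\sum_k\log\tau_k(\mathsf G(z),\mathsf G(z))$ has a quasi-local gradient. The difference $X(z)-X_\star-z$ is normal and of second order. So $\Phi(0)=0$, $\nabla\Phi(0)=0$ and $\nabla^2\Phi(0)=2I$. By Lemma 3(1), $I\preceq\nabla^2\Phi(z)\preceq3I$ for $\|z\|_\infty\le\delta_0$. Integrating twice proves the second part of (4). ∎

## Appendix C Proof of Theorem 1

Because $X_\star$ is critical, $\mathcal H$ is the Hessian of $z\mapsto f(X(z))$ at $0$. By Lemma 3(2) it is localized, and hence bounded.

Suppose $X_t\propto[G]$ and $X_{t-1}\propto[G']$. The sketches depend only on the tangent component of their argument, and (3) is homogeneous in $Z$. Therefore $Y_t\propto[G^Y]$ and $X_{t+1}\propto[G^+]$, where

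$$
G^Y=\mathsf N\big(G,\ (1+\eta)\hat K(G,G)-\eta\hat K(G,G')\big),
$$

$$
G^+=\mathsf N\big(G^Y,\ \hat K(G^Y,G^Y)-\mu\nabla_Gf([G^Y])\big).
$$

The second formula uses $\nabla f(Y)=\nabla f(Y/\|Y\|)/\|Y\|$.

Since $\nabla_Gf([A])=0$, both maps take the value $A$ at $(A,A)$. They are quasi-local by Lemma 6. Substitute $G=\mathsf G(z_t)$ and $G'=\mathsf G(z_{t-1})$, and put $z_{t+1}=\zeta(G^+)$. By (13), Algorithm 1 is represented by a map $F:(z_t,z_{t-1})\mapsto(z_{t+1},z_t)$ that is quasi-local at $0$ and fixes $0$. All inverses in the algorithm exist on the domain of $F$.

To identify $DF(0)$, fix $d$ and expand to first order. We have $X_t=X_\star+z_t$, and the rescalings are of second order. Thus $Y_t=X_\star+y$ with $y=(1+\eta)z_t-\eta z_{t-1}$, and $\operatorname{grad}f(Y_t)=\mathcal Hy$. It follows that $z_{t+1}=(I-\mu\mathcal H)y$ to first order, so $DF(0)=T(\mu,\eta)$.

This matrix is orthogonally similar to a direct sum of bounded $2\times2$ matrices of spectral radius at most $\rho$. Their Schur forms give $\|T^t\|_{2\to2}\le C(1+t)\rho^t$. Lemmas 2 and 4 yield

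$$
\|z_t\|_\infty\le C(1+t)^{3/2}\rho^t\operatorname{dist}_\infty(X_0,X_\star).
$$

By (4), $\operatorname{dist}_\infty(X_t,X_\star)\le C\|z_t\|_\infty$ and $\sin^2\angle(X_t,X_\star)=1-e^{-\Phi(z_t)}\le\frac32d\|z_t\|_\infty^2$. This proves (5). ∎

## Appendix D Proof of Theorem 2

Fix the scale of each core by writing $G=A+u$ with $u_k\perp A_k$. Put $g(u)=f([A+u])$, and let $\mathcal J$ be the derivative of $u\mapsto\zeta(A+u)$ at $0$. Rescaling the cores $\mathsf G(z)$ gives a quasi-local right inverse $u(z)$ of this map. Hence $\|\mathcal J^\top x\|_2\ge c\|x\|_2$.

If $u$ is supported at the site $k$, then (12) gives $\|\mathcal Ju\|_2\ge\gamma\min_s\|u_k-sA_k\|=\gamma\|u_k\|$. Write

$$
\nabla^2g(0)=\mathcal J^\top\mathcal H\mathcal J=B+N+N^\top,
$$

with $B$ block diagonal and $N$ strictly block lower triangular. Both are localized, and $B\succeq\gamma^2\lambda_{\min}I$.

Consider the quasi-local equations

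$$
\partial_kg(u_1',\dots,u_k',u_{k+1},\dots,u_d)=0,\qquad k=1,\dots,d .
$$

Their Jacobian in $u'$ at the origin is $B+N$, and $\langle x,(B+N)x\rangle\ge\frac12\langle x,Bx\rangle$. Lemma 3(3) gives a quasi-local solution $u'(u)$.

For small $\|u\|_\infty$, the block $\partial_k^2g$ is positive definite at the $k$-th intermediate point. So $A_k+u_k'$ is a nondegenerate local minimizer, up to scale, of a Rayleigh quotient on a subspace. It is therefore the unique global minimizer up to scale. That subspace depends only on the current tensor and not on its gauge. Thus one sweep is represented by the quasi-local map $z\mapsto\zeta(A+u'(u(z)))$.

The linearization of this map is $z^+=z+\mathcal Js$, where $(B+N)s=-\mathcal J^\top\mathcal Hz$. Expanding gives

$$
\langle z^+,\mathcal Hz^+\rangle=\langle z,\mathcal Hz\rangle-\langle s,Bs\rangle .
$$

Also $\|s\|_2\ge c\|\mathcal J^\top\mathcal Hz\|_2\ge c\|\mathcal Hz\|_2$. So each linearized sweep reduces $\langle z,\mathcal Hz\rangle$ by a constant factor. Since $\lambda_{\min}I\preceq\mathcal H\preceq CI$, Lemma 4 applies with a constant $\rho<1$. We conclude as in Appendix C. ∎

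## Appendix E Proof of Theorem 3

*Step 1: a nearby critical point.* Use the chart at $X_\circ$. When $v=0$, we have $f(X_\circ)=0$ and $f\ge c\sum_ke_k$; in TE this is Lemma 7(1). By (14), the Hessian of $f(X(z))$ at $0$ is at least $cI$.

The map $(v,z)\mapsto\nabla_zf(X(z))$ is quasi-local. Lemma 3(3) gives a zero $z_\star$ with $\|z_\star\|_\infty\le C\nu$. By (13), $X_\star=X(z_\star)/\|X(z_\star)\|$ is a critical point of $f$ on $\mathbb M_{\mathbf r}$.

By Lemma 6, $X_\star=[A^\star]$ is $(\ell,\gamma/2)$-injective, and its cores and marginals are within $C\nu$ of those of $X_\circ$. Its kernel projectors satisfy $\|\Pi_k^\star-\Pi_k\|\le C\nu$, because $\sigma_{\min}(W_{J_k})\ge\gamma^2$. From now on $e_k$ refers to $X_\star$, and $E(X)=\sum_ke_k$.

*Step 2: recentring the loss.* Up to an additive constant, $f=g+\psi$ with $\psi=\sum_k\langle w_k,D_k\rangle$, where

- in TE, $g=\frac12\sum_k\|D_k-D_k(X_\star)\|^2$ and $w_k=D_k(X_\star)-y_k$;
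- in GS, $g=\sum_k\langle\Pi_k^\star h_k^\circ\Pi_k^\star,D_k\rangle$ and $w_k=h_k-\Pi_k^\star h_k^\circ\Pi_k^\star$.

In both cases $\|w\|_\infty\le C\nu$, $g(X_\star)=0$ and $g\ge cE$ on $\mathbb M_{\le\mathbf r}$. The last bound follows from Lemma 7(1) in TE, and from $\Pi_k^\star h_k^\circ\Pi_k^\star\succeq\frac\gamma2\Pi_k^\star$ in GS. So $X_\star$ is critical for $g$, and hence for $\psi$.

*Step 3: repairing an arbitrary train.* We claim that every $X\in\mathbb M_{\le\mathbf r}$ satisfies

$$
|\psi(X)-\psi(X_\star)|\le C\nu E(X). \tag{15}
$$

As in a Peierls argument, each defect will be charged to its energy.

Take the cores $G$ of Lemma 7. Call a site *good* if $e_{k-1}+e_k\le c_1$, where the constant $c_1\le c_0$ is so small that good cores lie in the neighbourhood of $A^\star$ given by Lemma 6. There are at most $2E/c_1$ bad sites.

Let $G'_k=G_k$ at good sites and $G_k'=A^\star_k$ at bad sites. Then $\|G'-A^\star\|_2^2\le CE$. As a function of the cores, $\psi$ has zero gradient at $A^\star$. By Lemma 6 and linearity in $w$, its Hessian has operator norm at most $C\nu$ throughout the neighbourhood. Hence

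$$
|\psi([G'])-\psi(X_\star)|\le C\nu E. \tag{16}
$$

Let $m_k$ be the distance from $k$ to the set of bad sites. We show that

$$
\|D_k(X)-D_k([G'])\|\le C\theta^{m_k}. \tag{17}
$$

This is trivial for $m_k\le\ell$. Otherwise $J_k=(a',b']$ lies in a maximal run $(a,b]$ of good sites. Let $A'$ be the $(\ell,\gamma/4)$-injective cores of $[G']$ given by Lemma 6, with associated $\mathcal E'$ and $\Lambda'$.

On the run, $X$ can be written with the cores $A'$, by absorbing the gauge matrices into the parts to its left and right. Let $P,Q$ be the Gram matrices of those parts. They are positive semidefinite and nonzero. Then $D_k(X)$ is given by (8) with the cores $A'$ and the environments

$$
\frac{\mathcal E'_{(a,a']}(P)}{\operatorname{tr}P},\qquad\frac{(\mathcal E'_{(b',b]})^*(Q)}{\langle\Lambda_b',Q\rangle}.
$$

We have $\|P\|\le\operatorname{tr}P$ and $\|Q\|\le C\langle\Lambda'_b,Q\rangle$. By Lemma 5, the environments equal $\Lambda'_{a'}$ and $I$ up to $O(\theta^{m_k})$. There is no error on a side where the run reaches the end of the chain. The environments $\Lambda'_{a'}$ and $I$ give $D_k([G'])$, which proves (17).

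Summing (17) over $k$ gives at most a constant times the number of bad sites. So $|\psi(X)-\psi([G'])|\le C\nu E$. Together with (16), this proves (15).

*Step 4: optimality and convergence.* For small $\nu_0$, Steps 2 and 3 give

$$
f(X)-f(X_\star)\ge cE(X)\qquad\text{for all }X\in\mathbb M_{\le\mathbf r}.
$$

By Lemma 7(2), $E(X)=0$ forces $X\propto X_\star$. By (14), $\mathcal H\succeq cI$, and Theorem 1 bounds $\mathcal H$ from above. This proves part 1.

The radii in Theorems 1 and 2 for $X_\star$ do not depend on $\nu$. Choosing $\delta$ and $\nu_0$ so that $\delta+C\nu_0$ is below them proves part 2.

*Step 5: initialization.* By (5), part 3 only requires a valid start computed in $O(d)$ operations. In GS, take $X_\circ$. In TE, we use dynamic programming as in [18, 19], but at constant precision.

For each shape of core, fix a finite $\epsilon_1$-net of the cores satisfying $\sum_iB_k(i)B_k(i)^\top=I$. For net cores $B$ and $J_k=(a,b]$, let $\tilde D_k(B)$ be the marginal computed after replacing the left Gram matrix at bond $\max(a-m,0)$ by the normalized identity.

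Require that $B$ satisfy Definition 1 with $\gamma/2$, and that $\|\tilde D_k(B)-y_k\|\le\delta/2$ for all $k$. Each constraint involves boundedly many consecutive cores. Dynamic programming therefore finds a feasible $B$, if one exists, in $O(d)$ operations.

By Lemma 5, a large constant $m$ gives $\|\tilde D_k(B)-D_k([B])\|\le\delta/8$ whenever $B$ meets the injectivity constraint. By Lemma 6, for a small constant $\epsilon_1$, rounding the cores of $X_\circ$ meets that constraint and changes each marginal by at most $\delta/8$. If $\nu_0\le\delta/4$, the rounded cores are thus feasible. Every feasible $B$ satisfies

$$
\operatorname{dist}_\infty([B],X_\circ)\le\delta/8+\delta/2+\delta/4<\delta. \qquad∎
$$

## Appendix F Proof of Theorem 4

By the triangle inequality, it suffices to bound $\operatorname{dist}_2(X,Y)$ for one step from a unit base point $X$ to an output $Y$. Put $Z=X+\xi\in\mathbb T_X$.

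*Part 1.* By Lemma 2, $X$ is $(\ell,\gamma/2)$-injective. Apply Lemma 2 again, with $X$ as the centre. For small $\delta$ it gives $Y\propto\mathcal R_X^{\sf orth}(z)$ with $\|z\|_\infty\le\delta_0$. If $\cos\angle(Y,Z)\ge\alpha$, then

$$
\alpha^2\le\frac{\|\mathcal P_XY\|^2}{\|Y\|^2}\le(1+\|z\|_2^2)\,e^{-\|z\|_2^2/2}\le4e^{-\|z\|_2^2/4}.
$$

Thus $\operatorname{dist}_2(X,Y)\le C\|z\|_2\le C\sqrt{\log(2/\alpha)}$.

It remains to show that a best approximation has $\alpha\ge c$. Up to sign, $Z=aX+bu$ with $a,b\ge0$ and a unit tangent vector $u\perp X$. Since $\|u\|_\infty\le1$, the train $W=\mathcal R_X^{\sf orth}(\delta_0u)$ is defined. It satisfies $\langle W,Z\rangle=a+\delta_0b\ge\delta_0\|Z\|$, and $\|W\|\le2$ by (4). A best approximation from a cone maximizes the cosine, so

$$
\cos\angle(Y,Z)\ge\delta_0/2. \tag{18}
$$

This last estimate uses only the injectivity of $X$.

*Part 2.* Write $X=\bigotimes x_k$ and $Y\propto\bigotimes y_k$ with unit factors. Let $\phi_k=\angle(x_k,y_k)$ and $s=\sum_k\sin^2\phi_k$. Then

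$$
\|D_k(X)-D_k(Y)\|^2=2\Big(1-\prod_{j\in J_k}\cos^2\phi_j\Big),
$$

so $\operatorname{dist}_2(X,Y)^2\le2(2\ell+1)s$. We must bound $s$.

For the projective retraction, (18) holds because every rank-one tensor is $(\ell,1)$-injective. Hence

$$
c\le\frac{\|\mathcal P_XY\|^2}{\|Y\|^2}=\prod_j\cos^2\phi_j+\sum_k\sin^2\phi_k\prod_{j\ne k}\cos^2\phi_j\le(1+es)e^{-s},
$$

and $s\le C$.

TT-SVD chooses $y_k$ as a leading left singular vector of the remaining tensor and then contracts with it. By induction, the remaining tensor is tangent at $x_k\otimes\dots\otimes x_d$. After normalization it has the form

$$
c_k\,x_k\otimes x_{>k}+a\,u\otimes x_{>k}+b\,x_k\otimes w,\qquad c_k^2+a^2+b^2=1 .
$$

Here $x_{>k}=\bigotimes_{j>k}x_j$, the unit vector $u$ is orthogonal to $x_k$, and $w$ is a unit tangent vector at $x_{>k}$ orthogonal to it. For $k=d$ we have $b=0$.

In these bases the unfolding is $M=\begin{pmatrix}c_k&b\\a&0\end{pmatrix}$. Let $\sigma_1\ge\sigma_2$ be its singular values. Up to signs, its leading left singular vector is $(\cos\phi_k,\sin\phi_k)$, and the first entry of the leading right singular vector is $c_{k+1}$.

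The second row of $M$ gives $\sigma_1|\sin\phi_k|=|ac_{k+1}|$. Since $|a|\le\sigma_1$, we get $\sin^2\phi_k\le c_{k+1}^2$. Moreover,

$$
c_k^2=(M^\top M)_{11}-(MM^\top)_{22}=(\sigma_1^2-\sigma_2^2)(c_{k+1}^2-\sin^2\phi_k)\le c_{k+1}^2-\sin^2\phi_k .
$$

Summing over $k$ gives $s\le1$. ∎
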